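\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\Col}{Col}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\field}{\mathbb{K}}
\newcommand{\ind}[1]{\mathbf{1}(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{construction}{Construction}

\title{Simultaneous Minimal Rank Completions\\ for General Patterns of Missing Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epperly, Govindarajan, and Chandrasekaran showed that a single missing corner block can be chosen to minimize the ranks of all the overlapping Hankel blocks that contain it. We determine all patterns of missing blocks for which every family of Hankel blocks has such a simultaneous minimizer. For these patterns, and over any field, we express the minimal ranks as weights of lattice paths and construct every simultaneous minimizer.
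\end{abstract}

\noindent\textbf{Keywords:} Matrix Completion, Hankel Blocks, Semiseparable Matrices

\noindent\textbf{AMS Subject Classifications:} 15A83, 15A03, 65F55

\section{Introduction}

Let $A$ be an $m\times n$ matrix in which some entries are specified and the rest are missing. The \emph{corner} of $A$ at $(p,q)$ is the submatrix in rows $p,\ldots,m$ and columns $1,\ldots,q$, so that $(p,q)$ is its top right position. Corners $H_1,\ldots,H_K$ at $(p_1,q_1),\ldots,(p_K,q_K)$ form a \emph{Hankel family} if
\begin{equation}\label{eq:hankel}
p_1\le p_2\le\cdots\le p_K,\qquad q_1\le q_2\le\cdots\le q_K.
\end{equation}
Let $r_k$ be the least rank of $H_k$ over all completions of $A$. A \emph{simultaneous minimizer} is one completion in which $\rank H_k=r_k$ for every $k$. Which patterns of missing entries guarantee that a simultaneous minimizer exists?

Epperly, Govindarajan, and Chandrasekaran \cite[Theorem~1]{EGC} proved that one exists when the missing entries form a single bottom left block that lies in every $H_k$. They asked how large the class of overlapping block problems with tractable simultaneous minimizers is. Our answer uses the following condition. A \emph{switch} is a pair of rows and a pair of columns, not necessarily adjacent, on which the pattern is
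\[
\begin{bmatrix} * & ? \\ ? & * \end{bmatrix}
\quad\text{or}\quad
\begin{bmatrix} ? & * \\ {*} & ? \end{bmatrix},
\]
where $*$ is specified and $?$ is missing. A pattern, of entries or of blocks, is \emph{admissible} if no corner at a specified position contains a switch.

\begin{theorem}\label{thm:main}
Fix a field and a pattern of specified and missing blocks. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item The pattern is admissible.
\item For all block sizes and all values of the specified blocks, every Hankel family has a simultaneous minimizer.
\item Statement (b) holds for blocks of size $2\times2$ and families of two corners.
\end{enumerate}
The corners in (b) and (c) are allowed to cut through blocks.
\end{theorem}

The proof gives a formula for the numbers $r_k$ and a construction of all simultaneous minimizers (Theorem~\ref{thm:refined}). One of them can be found with polynomially many field operations.

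A pattern with one missing block has no switch, so the theorem of \cite{EGC} is a special case. Patterns that become triangular after arbitrary row and column permutations have no switch either. Every band $a\le i-j\le b$ is also admissible, although it may contain many switches: inside a corner at a specified position, the band is described by the single inequality $i-j\le b$.

\paragraph{Related work.}
For the rank of a single matrix, triangular patterns were treated by Kaashoek and Woerdeman \cite{KW,W87,W89}; see \cite{EGH} for a textbook account and for completions of specified bands. Cohen, Johnson, Rodman, and Woerdeman \cite{CJRW} compared the minimal rank of a partial matrix with the largest minimal rank of its triangular subpatterns. Woerdeman \cite{W93} proved that the two agree for banded patterns, while Shitov \cite{Shitov} showed that in general the second does not bound the first. Our lower bound is this triangular bound, and for one corner of a banded matrix our formula amounts to the theorem of \cite{W93}. The strategy of enlarging a pattern gradually while preserving the bound also belongs to this line of work.

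The closest result on several ranks at once is \cite{EGC}. It does not suffice to apply that result repeatedly, each time minimizing the ranks of the newly completed submatrices. For example, $\left[\begin{smallmatrix}1&y\\x&1\end{smallmatrix}\right]$ has minimal rank exactly when $xy=1$, so the locally best choice $x=0$ must be avoided. In particular, the solution set is no longer affine. The main task is to show that one corner never requires a value that another corner forbids. We do this with two standard tools: the description of a bipartite graph of Ferrers dimension two by two linear orders (see \cite{CHOSU}), and the exchange of pieces of intersecting lattice paths, as in \cite{GV}.

\paragraph{Motivation and potential applications.}
The smallest generator dimensions in a sequentially semiseparable (SSS) representation of a matrix are the ranks of its Hankel blocks \cite{SSS,EGH}. The case of one free corner block arose in the construction of cycle semiseparable representations \cite{CEG}. Theorem~\ref{thm:main} identifies the sets of free blocks for which there is still no trade-off among these dimensions. In the language of time-varying linear systems, a specified band records the impulse response for delays between $a$ and $b$. The theorem then provides a system that matches these data and has the least possible state dimension at every time.

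\paragraph{Outline.}
Section~\ref{sec:staircase} sets up the lattice path bound and treats staircase patterns. Section~\ref{sec:general} reduces every admissible pattern to a staircase, which proves that (a) implies (b). Clearly (b) implies (c). Section~\ref{sec:necessity} proves that (c) implies (a) and examines the role of \eqref{eq:hankel}. Section~\ref{sec:discussion} discusses computation and the standard SSS families.

\paragraph{Notation.}
Entries lie in an arbitrary field $\field$. The submatrix with rows $\set I$ and columns $\set J$ is $A(\set I,\set J)$, and an empty matrix has rank zero. A \emph{line} is a row or a column, so there are $N:=m+n$ lines. As arguments of a function on lines, $i$ and $\rho$ denote rows, and $j$ and $\kappa$ denote columns. A \emph{staircase} is a set of positions closed under moving down and moving left. The symbol $\ind{\cdot}$ equals $1$ if the enclosed statement holds and $0$ otherwise.

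\section{Lattice Paths and the Staircase Completion Problem}\label{sec:staircase}

An admissible pattern of blocks gives an admissible pattern of entries, because a switch of entries must meet two different block rows and two different block columns. In this section and the next we therefore work with entries.

Fix a Hankel family, and let $\set F$ be the staircase of positions that it covers. Entries outside $\set F$ affect none of the ranks, so we regard them as missing and only complete the entries in $\set F$. This preserves admissibility, since a corner at a position of $\set F$ lies in $\set F$.

A \emph{diagram} for $A$ consists of two bijections $\xi,\eta$ from the set of lines to $\{1,\ldots,N\}$ and integers $0\le s_k\le t_k\le N$, for $k=1,\ldots,K$, such that
\begin{enumerate}[label=(D\arabic*)]
\item the entry $(i,j)$ is specified if and only if $\xi(j)<\xi(i)$ and $\eta(j)<\eta(i)$;
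\item $\xi$ increases from top to bottom on rows and from left to right on columns, and $\xi(j)<\xi(i)$ implies $(i,j)\in\set F$;
\item $H_k$ has the rows with $\xi>s_k$ and the columns with $\xi\le t_k$, and the sequences $(s_k)$ and $(t_k)$ are nondecreasing.
\end{enumerate}

\begin{lemma}\label{lem:diagram}
If the pattern of $A$ is admissible and contained in $\set F$, then $A$ has a diagram.
\end{lemma}

The proof is in Appendix~\ref{app:diagram}. Given a diagram, attach to each point $(a,b)\in\{0,\ldots,N\}^2$ the sets
\[
\set I(a,b):=\{i:\xi(i)>a,\ \eta(i)>b\},\qquad
\set J(a,b):=\{j:\xi(j)\le a,\ \eta(j)\le b\}.
\]
They select a fully specified submatrix by (D1). We denote its rank by $R(a,b)$.

A \emph{$k$-path} goes from $(s_k,0)$ to $(t_k,N)$ by unit steps to the right or upward. A horizontal step to abscissa $a$ concerns only the line with $\xi=a$, and a vertical step to height $b$ concerns only the line with $\eta=b$. If that line is a row, the step deletes it from the submatrix or does nothing. If it is a column, the step appends it or does nothing. The \emph{weight} $w(\gamma)$ of a path $\gamma$ is the number of its steps at which $R$ increases. Put
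\begin{equation}\label{eq:omega}
\omega_k:=\max\{w(\gamma):\gamma\text{ is a $k$-path}\}.
\end{equation}
The next statement is a form of Woerdeman's lower bound for triangular patterns \cite{W87}.

\begin{proposition}\label{prop:lower}
In every completion of $A$, we have $\rank H_k\ge\omega_k$.
\end{proposition}

\begin{proof}
The submatrices along a $k$-path lie in $H_k$ by (D3). Whenever $R$ increases, the appended column is not a combination of the previously appended columns, even on a subset of the rows of $H_k$. The columns of $H_k$ appended at these steps are therefore linearly independent.
\end{proof}

We also need the following well-known description of how a rank depends on one entry.

\begin{lemma}[Bordering Lemma]\label{lem:border}
Let $C$ be a matrix, $u$ a column, and $v$ a row of compatible sizes. Set $d:=\ind{v\notin\Row C}$ and $e:=\ind{u\notin\Col C}$. Then
\[
\rank\begin{bmatrix}u&C\\x&v\end{bmatrix}=
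\begin{cases}
\rank C+d+e&\text{if }d+e>0,\\
\rank C+\ind{x\ne yu}&\text{if }d=e=0,
\end{cases}
\]
where, in the second case, $y$ is any row with $v=yC$.
\end{lemma}

\begin{proof}
If $d=1$, the last row is independent of the rows above it, which have rank $\rank C+e$. The case $e=1$ is symmetric. If $d=e=0$, row and column operations give $\left[\begin{smallmatrix}0&C\\x-yu&0\end{smallmatrix}\right]$.
\end{proof}

Call a diagram \emph{sorted} if $\eta(j)<\eta(i)$ for every column $j$ and row $i$. The pattern is then the staircase $\{(i,j):\xi(j)<\xi(i)\}$, and the classical column-by-column method for triangular patterns applies. Say that column $j$ is \emph{dependent} if, on its specified rows, it is a linear combination of columns $1,\ldots,j-1$. Those columns are specified on these rows as well.

\begin{construction}[Completion of a staircase]\label{cons:staircase}
Suppose that $A$ has a sorted diagram. For $j=1,\ldots,q_K$ in turn, let $k(j)$ be the least $k$ with $j\le q_k$, and complete column $j$ on the rows of $H_{k(j)}$ as follows.
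\begin{enumerate}
\item If column $j$ is dependent, choose its missing entries in any way that makes it a combination of the preceding columns of $H_{k(j)}$.
\item Otherwise, choose them arbitrarily.
\end{enumerate}
\end{construction}

By \eqref{eq:hankel}, the rows of $H_{k(j)}$ are exactly the rows $i$ with $(i,j)\in\set F$, and the preceding columns have already been completed on them. The first step is thus always possible: use the same coefficients as on the specified rows.

\begin{theorem}\label{thm:staircase}
For a sorted diagram, $r_k=\omega_k$ for all $k$, and the outputs of Construction~\ref{cons:staircase} are exactly the simultaneous minimizers.
\end{theorem}

\begin{proof}
The $k$-path that turns at $(s_k,n)$ and $(t_k,n)$ has weight
\[
\nu_k:=R(s_k,n)+\#\{j:s_k<\xi(j)\le t_k,\ j\text{ is not dependent}\}.
\]
The columns of $H_k$ with $\xi\le s_k$ come first, are fully specified, and have rank $R(s_k,n)$. In an output of the construction, each dependent column $j$ of $H_k$ is a combination of its predecessors, because the rows of $H_k$ are among those of $H_{k(j)}$. Hence
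\[
\rank H_k\le\nu_k\le\omega_k\le r_k,
\]
and equality holds throughout.

Conversely, a completion that is not an output has a dependent column $j$ that is not a combination of its predecessors in $H_k$, where $k=k(j)$. This column cannot be fully specified in $H_k$, so $\xi(j)>s_k$. The columns counted in the second term of $\nu_k$ are specified only on rows of $H_k$, so they too are not combinations of their predecessors in $H_k$. Thus $\rank H_k\ge\nu_k+1>r_k$.
\end{proof}

\section{Solution for Admissible Patterns}\label{sec:general}

We now sort a diagram by adjacent exchanges in $\eta$. Each exchange specifies at most one new entry.

\begin{construction}[Completion of an admissible pattern]\label{cons:general}
Start from a diagram for $A$, as supplied by Lemma~\ref{lem:diagram}.
\begin{enumerate}
\item If the diagram is not sorted, pick a row $\rho$ and a column $\kappa$ with $\eta(\kappa)=\eta(\rho)+1$, and exchange these two values of $\eta$.\label{step:swap}
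\item If $\xi(\kappa)<\xi(\rho)$, then (D1) now requires the entry $(\rho,\kappa)$ to be specified. Give it any value $x$ for which none of $\omega_1,\ldots,\omega_K$ is larger than before the exchange.\label{step:fill}
\item Repeat steps \ref{step:swap} and \ref{step:fill} until the diagram is sorted. Then apply Construction~\ref{cons:staircase}.
\end{enumerate}
\end{construction}

Each exchange removes one pair $(i,j)$ with $\eta(i)<\eta(j)$, so there are at most $mn$ exchanges. The following is the detailed form of the implication from (a) to (b) in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:refined}
Suppose that $A$ has a diagram, as it does when its pattern is admissible. Then Construction~\ref{cons:general} can always be carried to its end, and its outputs are exactly the simultaneous minimizers. Moreover, $r_k=\omega_k$ for every $k$.
\end{theorem}

The substance of the proof is that step~\ref{step:fill} is possible.

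\begin{lemma}[Exchange Lemma]\label{lem:exchange}
Consider an exchange as in step~\ref{step:swap}. If it specifies no new entry, then no $\omega_k$ increases. Otherwise, the set of values allowed in step~\ref{step:fill} is $\{x_0\}$, $\field\setminus\{x_0\}$, or $\field$, for some $x_0\in\field$.
\end{lemma}

\begin{proof}
The symbols $\eta$, $\set I$, $\set J$, $R$, $w$, and $\omega_k$ refer to the diagram before the exchange, and $R'$ denotes the ranks after it. Let $b:=\eta(\rho)$. Only the submatrices at height $b$ change.

\medskip\noindent\emph{The new ranks.}
Write $\set I_a:=\set I(a,b)$, $\set J_a:=\set J(a,b)$, and $C_a:=A(\set I_a,\set J_a)$. This matrix involves neither $\rho$ nor $\kappa$. The submatrix at $(a,b-1)$ is obtained from $C_a$ by adding row $\rho$ if $a<\xi(\rho)$. The submatrix at $(a,b+1)$ is obtained by adding column $\kappa$ if $a\ge\xi(\kappa)$. The new submatrix at $(a,b)$ is obtained by making both additions, under the same conditions. Put
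\[
c_a:=R(a,b),\qquad d_a:=R(a,b-1)-c_a,\qquad e_a:=R(a,b+1)-c_a.
\]

As $a$ increases, $\set I_a$ shrinks and $\set J_a$ grows. Hence, for $a\ge\xi(\kappa)$, the relation $A(\set I_a,\kappa)\in\Col C_a$ persists once it holds. For $a<\xi(\rho)$, the relation $A(\rho,\set J_a)\notin\Row C_a$ also persists once it holds. Since $e_N=d_0=0$, there are $g,h\in\{1,\ldots,N\}$ with $g\ge\xi(\kappa)$ and $h\le\xi(\rho)$ such that
\begin{equation}\label{eq:de}
e_a=\ind{\xi(\kappa)\le a<g},\qquad d_a=\ind{h\le a<\xi(\rho)}.
\end{equation}
The abscissas at which both lines are added and $d_a=e_a=0$ are exactly those with $g\le a<h$.

If $g<h$, choose a row $y$ with $A(\rho,\set J_{h-1})=yC_{h-1}$, and set $x_0:=yA(\set I_{h-1},\kappa)$. After padding with zeros, $y$ satisfies $A(\rho,\set J_a)=yC_a$ and $yA(\set I_a,\kappa)=x_0$ for all $g\le a<h$. If $g\ge h$, set $x_0:=0$. In both cases, the bordering lemma gives
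\begin{equation}\label{eq:newrank}
R'(a,b)=c_a+d_a+e_a+\ind{x\ne x_0}\,\ind{g\le a<h}.
\end{equation}
When no new entry is specified, we have $h\le\xi(\rho)<\xi(\kappa)\le g$, and \eqref{eq:newrank} holds with its last term equal to zero. We include this case by formally taking $x=x_0$.

Let $w_0$ be the new weight of a path when $x=x_0$, and let $w_1$ be the new weight when $x\ne x_0$. It suffices to show that one of these two functions is at most $\omega_k$ on all $k$-paths, for every $k$.

\medskip\noindent\emph{Comparison with the old weights.}
Suppose that a $k$-path $\gamma$ arrives at height $b$ at abscissa $a_1$ and leaves it at abscissa $a_2$. For $a_1\le a\le a_2$, let $\gamma_a$ be the $k$-path obtained by replacing the part between $(a_1,b-1)$ and $(a_2,b+1)$ with the route
\[
(a_1,b-1)\to(a,b-1)\to(a,b+1)\to(a_2,b+1).
\]
Let $\set C$ be the set of values of $\xi$ on columns, and write $\Delta f_z:=f_z-f_{z-1}$. The weight of a horizontal segment is the sum of its rank increments at abscissas in $\set C$. The replaced part of $\gamma$ therefore contributes
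\[
e_{a_1}+\sum_{z\in\set C\cap(a_1,a_2]}(\Delta c_z+\Delta d_z+\Delta e_z)
\]
to $w_0(\gamma)$, and its replacement contributes
\[
\sum_{z\in\set C\cap(a_1,a]}(\Delta c_z+\Delta d_z)+e_a+\sum_{z\in\set C\cap(a,a_2]}(\Delta c_z+\Delta e_z)
\]
to $w(\gamma_a)$. Set $\sigma:=\ind{g\notin\set C}$ and $\tau:=\ind{h\in\set C}$. Subtracting, and using \eqref{eq:de} with $\xi(\kappa)\in\set C$ and $\xi(\rho)\notin\set C$, we obtain
\begin{equation}\label{eq:compare}
\begin{split}
w_0(\gamma)-w(\gamma_a)
&=-\sum_{z\in(a_1,a]\setminus\set C}\Delta e_z+\sum_{z\in\set C\cap(a,a_2]}\Delta d_z\\
&=\sigma\,\ind{a_1<g\le a}+\tau\,\ind{a<h\le a_2}.
\end{split}
\end{equation}

Call $\gamma$ \emph{long} if $\sigma=\tau=1$ and $a_1<g<h\le a_2$. If $\gamma$ is not long, some choice of $a$ makes \eqref{eq:compare} vanish. Indeed, take $a=a_2$ if $\sigma\,\ind{a_1<g\le a_2}=0$, and take $a=a_1$ if $\tau\,\ind{a_1<h\le a_2}=0$. In the remaining case $\sigma=\tau=1$, so $g\ne h$, and both lie in $(a_1,a_2]$. Then $h<g$, and we take $a=h$. For a long path, the choice $a=a_1$ makes \eqref{eq:compare} equal to $1$. Consequently, every $k$-path satisfies
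\begin{equation}\label{eq:w0}
w_0(\gamma)\le\omega_k+\ind{\gamma\text{ is long}}.
\end{equation}
If $g\ge h$, there are no long paths and we are done. This covers exchanges that specify no new entry.

\medskip\noindent\emph{When $x_0$ is not allowed.}
Suppose that $w_0(\beta)>\omega_l$ for some $l$ and some $l$-path $\beta$. We show that every $x\ne x_0$ is then allowed. By \eqref{eq:w0}, the path $\beta$ is long, so $\sigma=\tau=1$ and $g<h$. The last term of \eqref{eq:newrank} can then affect the weight of only two steps of a path: its arrival at height $b$, and the step from $(h-1,b)$ to $(h,b)$. Thus, for every path $\gamma$,
\begin{equation}\label{eq:w1}
w_1(\gamma)-w_0(\gamma)=\ind{g\le a_1<h}-\ind{a_1<h\le a_2}.
\end{equation}
Call $\gamma$ \emph{short} if $g\le a_1\le a_2<h$. The difference \eqref{eq:w1} is $-1$ for long paths and is positive only for short paths. Together with \eqref{eq:w0}, this gives
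\begin{equation}\label{eq:notshort}
w_1(\beta)=\omega_l,\qquad w_1(\gamma)\le\omega_k\quad\text{for every $k$-path $\gamma$ that is not short}.
\end{equation}

It remains to bound the weight of a short $k$-path $\alpha$. Let $P$ be a point of $\alpha$ at height $b$. It also lies on $\beta$, and we claim that the two paths have a common point $Q$ at another height. At each height, a path occupies an interval of abscissas that begins where its previous interval ends. So two paths cannot change their left-to-right order without meeting.

If $k\le l$, then $s_k\le s_l$, so $\alpha$ starts weakly to the left of $\beta$. It leaves height $b-1$ strictly to the right of $\beta$. Hence the paths meet below height $b$. If $k>l$, then $\alpha$ arrives at height $b+1$ strictly to the left of $\beta$ and ends at $t_k\ge t_l$. Hence the paths meet above height $b$. This proves the claim.

Interchange the parts of $\alpha$ and $\beta$ between $P$ and $Q$. The result is a $k$-path $\alpha'$ and an $l$-path $\beta'$ with the same total weight. One of them arrives at height $b$ to the left of $g$, and the other leaves height $b$ at or to the right of $h$. Neither is short, so \eqref{eq:notshort} yields
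\[
w_1(\alpha)+\omega_l=w_1(\alpha)+w_1(\beta)=w_1(\alpha')+w_1(\beta')\le\omega_k+\omega_l.
\]
Therefore $w_1(\alpha)\le\omega_k$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
Steps \ref{step:swap} and \ref{step:fill} preserve (D1)--(D3). By the exchange lemma they can always be performed, and they never increase any $\omega_k$. By Theorem~\ref{thm:staircase}, the rank of $H_k$ in an output equals the final value of $\omega_k$. This is at most the initial value, which is at most $r_k$ by Proposition~\ref{prop:lower}. Hence every output is a simultaneous minimizer, and $\omega_k=r_k$ at every stage of every run.

Conversely, let $M$ be a simultaneous minimizer, and suppose that the entries chosen so far agree with $M$. If we take $x=M(\rho,\kappa)$ in step~\ref{step:fill}, then $M$ is still a completion. By Proposition~\ref{prop:lower}, the new $\omega_k$ is at most $r_k$, so this choice is allowed. Once the diagram is sorted, $M$ is a simultaneous minimizer of the resulting staircase problem. It is then an output of Construction~\ref{cons:staircase} by Theorem~\ref{thm:staircase}.
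\end{proof}

\section{Necessity of the Hypotheses}\label{sec:necessity}

A failure of admissibility can always be seen on a small part of the pattern.

\begin{lemma}\label{lem:obstructions}
A pattern that is not admissible contains one of
\begin{equation}\label{eq:obstructions}
\begin{bmatrix} * & * \\ {*} & ? \\ ? & * \end{bmatrix},\qquad
\begin{bmatrix} * & ? & * \\ ? & * & * \end{bmatrix},\qquad
\begin{bmatrix} ? & * \\ {*} & ? \end{bmatrix}
\end{equation}
as a submatrix, with rows and columns in their natural order.
\end{lemma}

\begin{proof}
Assume that the third pattern does not occur. Take a switch in rows $i<i'$ and columns $j<j'$, and a specified position $(p,q)$ with $p\le i$ and $q\ge j'$. The specified positions of the switch must be $(i,j)$ and $(i',j')$.

If some $(t,j')$ with $t<i$ is specified, then so is $(t,j)$, since otherwise rows $t,i$ would contain the third pattern. Rows $t,i,i'$ and columns $j,j'$ then give the first pattern. Similarly, if some $(i,u)$ with $u>j'$ is specified, then so is $(i',u)$, and we obtain the second pattern.

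If neither happens, then $p<i$ and $q>j'$, and both $(p,j')$ and $(i,q)$ are missing. Since rows $p,i'$ and columns $j',q$ do not give the third pattern, $(i',q)$ is specified. Now rows $i,i'$ and columns $j,q$ form a switch, and the first case applies to it with $t=p$.
\end{proof}

\begin{proof}[Proof that (c) implies (a) in Theorem~\ref{thm:main}]
The following partial matrices have the block patterns \eqref{eq:obstructions}:
\[
E_1=\left[\begin{array}{cc|cc}1&0&1&0\\0&1&0&1\\\hline1&0&?&?\\\hline ?&?&0&1\end{array}\right],\qquad
E_2=\left[\begin{array}{c|c|cc}1&?&1&0\\0&?&0&1\\\hline ?&0&1&0\\?&1&0&1\end{array}\right],\qquad
E_3=\left[\begin{array}{c|cc}?&1&0\\?&0&1\\\hline1&?&?\end{array}\right].
\]
Over any field, each has a Hankel family of two corners with no simultaneous minimizer.

For $E_1$, take the whole matrix and its last two rows. The whole matrix has minimal rank $2$, attained only when the last two rows repeat the first two. The last two rows alone have minimal rank $1$, attained by making both equal to $(1,0,0,1)$. For $E_2$, the same argument applies to its first two columns and the whole matrix.

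For $E_3$, take the first two columns and the last two rows. Each has minimal rank $1$, attained by making both of its lines equal to $(1,0,1)$. If the first two columns have rank $1$, then column $2$ is a nonzero multiple of column $1$, so the $(3,2)$ entry is nonzero. If the last two rows have rank $1$, then row $3$ is a multiple of row $2$, so that entry is zero.

Now take a pattern of $2\times2$ blocks that is not admissible. By Lemma~\ref{lem:obstructions}, we can place one of $E_1,E_2,E_3$ in suitable rows and columns. Set all other specified entries to zero. Enlarge each of the two corners to the corner of the full matrix with the same top right position. Its minimal rank is unchanged, since it contains the small corner and its other missing entries may be set to zero. A simultaneous minimizer for the enlarged corners would thus restrict to one for the small corners, which is impossible.
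\end{proof}

Condition \eqref{eq:hankel} is also essential, even for one missing block $X$. In that case we can classify arbitrary families of submatrices containing $X$. Describe such a submatrix by the sets $(\set I,\set J)$ of its rows and columns that do not meet $X$. Write $(\set I,\set J)\preceq(\set I',\set J')$ if $\set I\supseteq\set I'$ and $\set J\subseteq\set J'$. A chain in this order becomes a Hankel family after the rows and columns are permuted.

\begin{proposition}\label{prop:families}
Suppose that a single nonempty block $X$ is missing. A family of submatrices containing $X$ has a simultaneous rank minimizer for all values of the specified entries if and only if any two members $(\set I,\set J)$ and $(\set I',\set J')$ are comparable, or satisfy $\set I=\set I'=\emptyset$, or satisfy $\set J=\set J'=\emptyset$.
\end{proposition}

\begin{proof}
Assume the condition. A member $(\set I,\emptyset)$ has minimal rank exactly when the rows of $X$ lie in the span of its other rows. It is therefore enough to replace all such members, if there are any, by the single member $(\bigcap\set I,\emptyset)$. Likewise, replace the remaining members of the form $(\emptyset,\set J)$ by $(\emptyset,\bigcap\set J)$. The condition makes these replacements a least and a greatest member, respectively. The new family is a chain, and Theorem~\ref{thm:main} applies.

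Conversely, take two members that violate the condition, and let $x$ be an entry of $X$, at position $(\rho,\kappa)$. Specified entries not mentioned below are zero. Suppose first that there are $i\in\set I\setminus\set I'$ and $j\in\set J\setminus\set J'$, possibly after interchanging the members. Put ones at $(i,\kappa)$, $(i,j)$, and $(\rho,j)$. Minimal rank requires $x=1$ in the first member and $x=0$ in the second.

Otherwise, up to transposition, $\set J=\set J'\ne\emptyset$ and neither of $\set I,\set I'$ contains the other. Choose $i\in\set I\setminus\set I'$, $i'\in\set I'\setminus\set I$, and $j\in\set J$. Put ones at $(i,\kappa)$, $(i,j)$, $(i',j)$, and $(\rho,j)$. Again the first member requires $x=1$ and the second requires $x=0$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:discussion}

Construction~\ref{cons:general} finds a simultaneous minimizer with a number of field operations polynomial in $N$ and $K$. The diagram comes from a topological sort. For each of the at most $mn$ exchanges, the exchange lemma shows that it suffices to test $x_0$ and $x_0+1$. A test consists of computing the ranks on a grid of $(N+1)^2$ points and evaluating \eqref{eq:omega} by dynamic programming. These statements concern exact arithmetic, and we make no claim of numerical stability.

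Theorem~\ref{thm:main} quantifies over all Hankel families, whereas an SSS representation uses a particular one. Little is gained by restricting to that family.

\begin{corollary}\label{cor:sss}
Consider square matrices whose rows and columns are partitioned alike. Fix a block pattern, and let $\set P$ be the set of its specified blocks on or below the diagonal.
\begin{enumerate}[label=(\roman*)]
\item The corners at the entries $(k+1,k)$, for $1\le k<n$, have a simultaneous minimizer for all block sizes and all data if and only if $\set P$ is admissible.
\item Suppose that the diagonal blocks are specified, and consider the corners at the diagonal blocks, as in \cite{EGC}. For a simultaneous minimizer to exist for all block sizes and all data, it is sufficient that $\set P$ be admissible, and it is necessary that $\set P$ with its diagonal removed be admissible.
\end{enumerate}
\end{corollary}

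\begin{proof}
Sufficiency follows from Theorem~\ref{thm:main}. For necessity we embed $E_1$, $E_2$, or $E_3$ with zero padding, as before. Each pattern in \eqref{eq:obstructions} has a specified top right position, so it lies entirely on or below the diagonal in (i), and strictly below it in (ii).

For (i), use $4\times4$ blocks, and select columns among the first two and rows among the last two of each block. Every selected column index is then smaller than every selected row index. Each of the two corners of the example contains all its rows or all its columns, so it is cut out by a member of the family.

For (ii), the corners used for $E_1$ and $E_2$ respect the block partition and are cut out in the same way. For the third pattern, let its specified blocks be $(i,j)$ and $(i',j')$, where $i'>i>j>j'$. Place $E_3$ in block rows $j,i,i'$ and block columns $j',j,i$. Its $(1,3)$ entry lies in neither corner and plays no role. If its $(1,1)$ or $(3,3)$ entry falls in a specified block, set that entry to $1$. Both minimal ranks remain $1$, and the corners at the diagonal blocks $j$ and $i$ conflict.
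\end{proof}

The upper Hankel blocks of a square matrix involve different entries from the lower ones. Applying part (i) to a partial matrix and its transpose therefore minimizes all the generator dimensions of an SSS representation at once.

We have not determined the exact class of patterns when the corners must respect the block partition. Admissibility remains sufficient there, and it is necessary among patterns that avoid the third configuration in \eqref{eq:obstructions}, because only $E_3$ requires a cut through a block. Closing the gap in Corollary~\ref{cor:sss}(ii) would be a first step. Another open problem is to extend Proposition~\ref{prop:families} to several missing blocks, with a view to the graph-induced representations of \cite{CEG}.

\begin{thebibliography}{99}

\bibitem{SSS}
S.~Chandrasekaran, P.~Dewilde, M.~Gu, T.~Pals, X.~Sun, A.-J. van der Veen, and D.~White.
Some fast algorithms for sequentially semiseparable representations.
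\emph{SIAM J. Matrix Anal. Appl.}, 27:341--364, 2005.

\bibitem{CEG}
S.~Chandrasekaran, E.~N. Epperly, and N.~Govindarajan.
Graph-induced rank structures and their representations.
arXiv:1911.05858, 2019.

\bibitem{CHOSU}
S.~Chaplick, P.~Hell, Y.~Otachi, T.~Saitoh, and R.~Uehara.
Intersection dimension of bipartite graphs.
In \emph{Theory and Applications of Models of Computation (TAMC 2014)}. Springer, 2014.

\bibitem{CJRW}
N.~Cohen, C.~R. Johnson, L.~Rodman, and H.~J. Woerdeman.
Ranks of completions of partial matrices.
\emph{Oper. Theory Adv. Appl.}, 40:165--185, 1989.

\bibitem{EGH}
Y.~Eidelman, I.~Gohberg, and I.~Haimovici.
\emph{Separable Type Representations of Matrices and Fast Algorithms, Volume 1}.
Oper. Theory Adv. Appl. 234. Birkh\"auser, 2014.

\bibitem{EGC}
E.~N. Epperly, N.~Govindarajan, and S.~Chandrasekaran.
Minimal rank completions for overlapping blocks.
arXiv:2106.11267, 2021.

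\bibitem{GV}
I.~Gessel and G.~Viennot.
Binomial determinants, paths, and hook length formulae.
\emph{Adv. Math.}, 58:300--321, 1985.

\bibitem{KW}
M.~A. Kaashoek and H.~J. Woerdeman.
Unique minimal rank extensions of triangular operators.
\emph{J. Math. Anal. Appl.}, 131:501--516, 1988.

\bibitem{Shitov}
Y.~Shitov.
Triangular ranks do not bound minimum ranks in matrix completion.
\emph{Tunisian J. Math.}, 6:543--548, 2024.

\bibitem{W87}
H.~J. Woerdeman.
The lower order of lower triangular operators and minimal rank extensions.
\emph{Integral Equations Operator Theory}, 10:859--879, 1987.

\bibitem{W89}
H.~J. Woerdeman.
Minimal rank completions for block matrices.
\emph{Linear Algebra Appl.}, 121:105--122, 1989.

\bibitem{W93}
H.~J. Woerdeman.
Minimal rank completions of partial banded matrices.
\emph{Linear Multilinear Algebra}, 36:59--68, 1993.

\end{thebibliography}

\appendix

\section{The Existence of a Diagram}\label{app:diagram}

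We prove Lemma~\ref{lem:diagram}. Let $\set P\subseteq\set F$ be the admissible pattern, and let $\set S\subseteq\set F$ be the smallest staircase containing it. Thus $\set S$ is the union of the corners at specified positions.

Row $i$ of $\set S$ consists of columns $1,\ldots,\lambda_i$, where $0\le\lambda_1\le\cdots\le\lambda_m\le n$. Merge the rows and the columns into one list, keeping each in its natural order, so that exactly $\lambda_i$ columns precede row $i$. Let $\xi$ give the position of a line in this list. Then
\begin{equation}\label{eq:hull}
(i,j)\in\set S\iff\xi(j)<\xi(i),
\end{equation}
and (D2) holds.

Let $s_k$ be the value of $\xi$ on row $p_k-1$, or $0$ if $p_k=1$. Let $t_k$ be one less than the value of $\xi$ on column $q_k+1$, or $N$ if $q_k=n$. These numbers satisfy (D3). The inequality $s_k\le t_k$ is clear if $p_k=1$ or $q_k=n$. Otherwise, \eqref{eq:hankel} shows that $(p_k-1,q_k+1)$ lies in no member of the family. It therefore lies outside $\set S$, and \eqref{eq:hull} gives $s_k\le t_k$.

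To find $\eta$, form a directed graph on the lines, with an arc $j\to i$ for each $(i,j)\in\set P$ and an arc $i\to j$ for each $(i,j)\in\set S\setminus\set P$. Suppose that it has a directed cycle, and take a shortest one. Its length is even and at least four. Since $\set S$ is a staircase, the lowest row of the cycle is joined by an arc to every column of the cycle. If the length were at least six, one of these arcs would be a chord, and in either direction it would produce a shorter directed cycle. The cycle therefore has length four, so it is a switch whose four positions lie in $\set S$. Its top right position lies in a corner at a specified position, and that corner contains the whole switch. This contradicts admissibility.

The graph is thus acyclic. Let $\eta$ number the lines so that it increases along every arc. For $(i,j)\in\set S$, we have $\eta(j)<\eta(i)$ exactly when $(i,j)\in\set P$. Together with \eqref{eq:hull}, this is (D1). \qed

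\end{document}
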